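\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{asp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{On the Convex Sets for Which the Slater Condition\\ Implies a Dual Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

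\begin{abstract}
The $\mathcal{O}(1/\epsilon^2)$ complexity analysis of the smoothed proximal augmented
Lagrangian method (ALM) rests on a strong dual error bound. This bound is known for polyhedral
constraint sets and, under a constant rank condition, for nonlinear ones. We ask for which sets
the Slater condition alone implies it. In dimension at least three, among compact sets described
by strictly feasible convex polynomial inequalities, these are exactly the polytopes and the sets
with differentiable boundary. On every other such set, a linear objective and one linear equation
suffice to make the exponent $1/2$ of the weak error bound exact. For arbitrary convex bodies, we
prove that a nonsmooth body with a locally uniform error bound is a polytope, and we characterize
the bodies on which the Slater margin controls the error bound constant. We also show that the
method itself can fail without the constant rank condition.
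\end{abstract}

\section{Introduction}
We study linearly constrained problems of the form
\begin{equation}\label{P}
\mbox{minimize}\ \ f(x)\qquad \mbox{subject to}\ \ Ax=b,\ \ x\in\X,
\end{equation}
where $\X\subset\R^n$ is compact and convex and $f$ is smooth but need not be convex. The data
play different roles. Typically $\X$ comes from a short list of sets with a cheap projection:
boxes, balls, their products and intersections, and truncated second-order or semidefinite cones.
The triple $(f,A,b)$ changes from one application to the next.

The smoothed proximal ALM~\cite{ZL20,ZL22,ZPL} works with the function
\[
K(x,z;y)=f(x)+y^T(Ax-b)+\frac{\gamma}{2}\|Ax-b\|^2+\frac p2\|x-z\|^2 .
\]
Starting from $x^0,z^0\in\X$ and any $y^0$, it iterates
\begin{equation}\label{alg}
\begin{aligned}
y^{t+1}&=y^t+\alpha(Ax^t-b),\\
x^{t+1}&=\Proj_\X\big(x^t-c\nabla_xK(x^t,z^t;y^{t+1})\big),\\
z^{t+1}&=z^t+\beta(x^{t+1}-z^t).
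\end{aligned}
\end{equation}
Let $x(y,z)$ minimize $K(\cdot,z;y)$ over $\X$, and let $x(z)$ minimize it over the feasible set
of~\eqref{P}. The proof that~\eqref{alg} reaches an $\epsilon$-stationary point in
$\mathcal{O}(1/\epsilon^2)$ steps depends on the \emph{strong dual error bound}
\begin{equation}\label{EB}
\|x(y,z)-x(z)\|\le\sigma\|Ax(y,z)-b\|,
\end{equation}
with $\sigma$ independent of $z$. For nonlinear $\X$, Zhang, Pu and Luo~\cite{ZPL} derive it from
the Slater condition and the constant rank constraint qualification (CRCQ) at the stationary
points. The latter condition couples $A$ with $\X$ at points that are not known in advance. Yet it
needs no checking if $\X$ is a polytope, or if $\X$ is a ball as in the experiments
of~\cite{ZPL}. This suggests a question about the set alone:
\begin{center}
\emph{For which $\X$ does the Slater condition imply~\eqref{EB}, whatever $f$, $A$ and $b$ are?}
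\end{center}

\subsection{Existing Dual Error Bounds for Problem~\eqref{P}}
\begin{itemize}
\item \textbf{Polyhedral Case:} Zhang and Luo prove a local bound for boxes in~\cite{ZL20} and a
global bound for all polyhedra in~\cite{ZL22}.
\item \textbf{Nonlinear Case:} Under the Slater condition alone, \cite{ZPL} obtains a
\emph{weak} bound, in which the residual in~\eqref{EB} carries the exponent $1/2$. With CRCQ it
obtains~\eqref{EB} near the stationary set. The extension to dualized inequalities in~\cite{PSZ}
assumes linear independence of the active gradients, and the recent work~\cite{ZhuLi} on
functional constraints also relies on a local regularity assumption.
\end{itemize}
These results give sufficient conditions. They leave open whether Slater's condition is enough
for, say, a product of balls or a truncated second-order cone.

\subsection{Sensitivity Analysis}
The bound~\eqref{EB} says that the solution of a strongly convex program responds in a Lipschitz
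way to a change of $b$, uniformly over linear perturbations of the objective. Particular examples
in which Lipschitz dependence fails under the Mangasarian--Fromovitz condition are
classical~\cite{Rob82,BS}, and CRCQ is known to exclude them~\cite{Liu,RD}.

The closest converse that we know is the theorem of Walkup and Wets~\cite{WW}, which
characterizes polyhedra by the Lipschitz dependence of the slices $\X\cap\{Ax=b\}$ on $b$. That
theorem detects curvature through slices that miss the interior of $\X$. Under the Slater
condition, the slices of \emph{every} convex body are locally Lipschitz in the Hausdorff
distance~\cite{Rob76}. Our question concerns the minimizers over these well-behaved slices, and its
answer is different.

\subsection{Our Contribution}
We show that, for $n\ge3$, the polytope and the ball represent the only two possibilities.
\begin{itemize}
\item For the sets considered in~\cite{ZPL} with semialgebraic constraint functions, the Slater
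condition implies~\eqref{EB} if and only if $\X$ is a polytope or is smooth. Otherwise the weak
bound is exact on some hyperplane (Theorem~\ref{thm:dich}).
\item For a general convex body with a nonsmooth boundary point, the error bound forces the whole
body to be a polytope, provided its constant is locally uniform in the data or the body has
finitely many vertices (Theorem~\ref{thm:rigid}). An example shows that some such proviso is
needed.
\item We characterize all convex bodies on which $\sigma$ is controlled by the Slater margin, and
give a global bound for them with an explicit constant (Theorem~\ref{thm:unif}).
\item We give a convex quadratic constraint set on which~\eqref{alg} has a nonconvergent orbit for
every small $\beta$ (Proposition~\ref{prop:orbit}).
\end{itemize}
The main idea is that~\eqref{EB} makes the length of the multiplier interval of a single equation
Lipschitz in $z$. A nonsmooth point produces an interval of positive length. Rotating the
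hyperplane about that point shows that such intervals can persist only along flat pieces of the
boundary.

\section{Main Result}
\subsection{Notations}
\begin{itemize}
\item A \emph{convex body} is a compact convex set with nonempty interior. The diameter of $\X$ is
$D$, and $\Proj=\Proj_\X$ is the projection onto $\X$.
\item $\N(x)$ is the normal cone of $\X$ at $x$. It is pointed because $\inte\X\ne\emptyset$, and
its polar $\N(x)^\circ$ is the tangent cone.
\item A point $x\in\X$ is \emph{singular} if $\dim\N(x)\ge2$, and is a \emph{vertex} if
$\dim\N(x)=n$. An \emph{edge} is a one-dimensional face with $\dim\N(x)=n-1$ on its relative
interior.
\item $\X$ is \emph{smooth} if it has no singular point. Its outer unit normal $\nu(x)$ is then
continuous on $\partial\X$.
\item $\sigma^+_{\min}(A)$ is the smallest nonzero singular value of $A$, and $|I|$ is the length
of an interval $I$.
\end{itemize}

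\subsection{Assumptions}
The first assumption is in force throughout.
\begin{asp}\label{ass:basic}
The set $\X\subset\R^n$ is a convex body and $n\ge3$. The gradient of $f$ is $L_f$-Lipschitz on
$\X$, $p>L_f$, $\gamma\ge0$ and $A\ne0$. The Slater condition holds with some \emph{margin}
$\rho>0$: the set $\{Ax=b\}$ contains the center of a ball of radius $\rho$ inside $\X$.
\end{asp}
We exclude $n\le2$ because the proper slices are then points or segments with Lipschitz endpoints,
so that~\eqref{EB} always holds. The second assumption describes the sets of~\cite{ZPL} and is
used only where stated.
\begin{asp}\label{ass:h}
$\X=\{x\mid h_i(x)\le0,\ i=1,\dots,\ell\}$, where the $h_i$ are convex and differentiable, their
gradients are Lipschitz on $\X$, and all $h_i$ are negative at some common point.
\end{asp}

\subsection{Regular Sets}
We say that problem~\eqref{P} \emph{satisfies the error bound with constants $\sigma,\delta>0$}
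if~\eqref{EB} holds for all $y$ and all $z\in\X$ such that
\[
\|z-x(z)\|\le\delta\qquad\text{and}\qquad\|Ax(y,z)-b\|\le\delta .
\]
This is the local property obtained from CRCQ in~\cite[Section~5.2]{ZPL}. The bound is
\emph{global} if $\delta=\infty$. We use the following published result.

\begin{prop}[{\cite[Theorem~4.1]{ZL22}}]\label{prop:poly}
If $\X$ is a polytope, the global error bound holds with a constant depending only on $A$, the
coefficient matrix of the inequalities defining $\X$, and $L_f,p,\gamma$.
\end{prop}

Our necessary conditions need only very simple instances. Call problem~\eqref{P}
\emph{elementary} if $f$ is linear and $Ax=b$ is a single equation $\ip ax=b$ with $\|a\|=1$.

\begin{defi}
The body $\X$ is
\begin{enumerate}
\item \emph{regular} if every elementary problem on $\X$ satisfies the error bound;
\item \emph{stably regular} if, moreover, $(\sigma,\delta)$ can be chosen to depend only on $a$, a
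lower bound on $\rho$, and an upper bound on $\|\nabla f\|/p$;
\item \emph{uniformly regular} if this choice can also be made independent of $a$.
\end{enumerate}
\end{defi}

\subsection{Classification Results}
\begin{thm}[Nonsmooth Bodies]\label{thm:rigid}
Suppose $\X$ has a singular point. Then the following are equivalent:
\begin{enumerate}
\item $\X$ is a polytope;
\item $\X$ is stably regular;
\item $\X$ is regular and has at most finitely many vertices.
\end{enumerate}
\end{thm}

A convex body has at most countably many vertices, since their normal cones have disjoint
interiors. If $\X$ is semialgebraic, its vertex set is semialgebraic too, and hence finite. This
gives the following consequence.

\begin{coro}
A semialgebraic convex body that is neither smooth nor a polytope is not regular.
\end{coro}

Examples are a half ball, the nonnegative part of a ball, a truncated second-order cone, and, for
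matrices of order at least two, the set $\{S\succeq0,\ \operatorname{tr}S\le1\}$ and the unit
balls of the nuclear and spectral norms. A product of two or more bodies is never smooth. Hence in
the multi-block setting of~\cite[Section~6]{ZPL}, a product of semialgebraic blocks is regular only
if every block is a polytope.

\begin{thm}[Uniform Constants]\label{thm:unif}
The body $\X$ is uniformly regular if and only if it is smooth and there is $\kappa>0$ such that,
for all $x,x'\in\partial\X$,
\begin{equation}\label{angle}
\|\nu(x')-\nu(x)\|\,\|x'-x\|\le\kappa\Big(\frac{\|x'-x\|^2}{D}+\ip{\nu(x')-\nu(x)}{x'-x}\Big).
\end{equation}
In that case every problem~\eqref{P} on $\X$ satisfies the global error bound with
\begin{equation}\label{sigma}
\sigma=\Big(1+\frac{2D}{\rho}\Big)\frac{p+L_f+2\kappa G/\rho}{(p-L_f)\,\sigma^+_{\min}(A)},
\qquad G=\max_{\X}\|\nabla f\|+pD .
\end{equation}
\end{thm}

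Condition~\eqref{angle} holds whenever $\nu$ is Lipschitz, and holds with $\kappa=1$ for a ball in
any dimension. It is the angle condition known as $\delta$-monotonicity~\cite{Kov}, applied to the
map $x\mapsto x/D+\nu(x)$.

\begin{thm}[Dichotomy]\label{thm:dich}
Suppose Assumption~\ref{ass:h} holds.
\begin{enumerate}
\item $\X$ is stably regular if and only if it is a polytope or is smooth. In both cases every
problem~\eqref{P} on $\X$ satisfies the global error bound.
\item Let the $h_i$ be semialgebraic, for instance polynomial, and let $\X$ be neither a polytope
nor smooth. Then there are an elementary problem with a solution $\bar x$, a constant $c_0>0$, and
sequences $y_k\in\R$ and $z_k\in\X$ with $z_k\to\bar x$, such that the residuals
$r_k=\ip a{x(y_k,z_k)}-b$ are nonzero, tend to zero, and satisfy
\begin{equation}\label{half}
\|x(y_k,z_k)-x(z_k)\|\ge c_0|r_k|^{1/2}.
\end{equation}
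\end{enumerate}
\end{thm}

For these semialgebraic sets, the best exponent valid on all slices is therefore $1$ or $1/2$.
Nothing lies between the strong and the weak bound of~\cite{ZPL}. Outside
Assumption~\ref{ass:h}, we do not classify the smooth bodies that are regular without being
uniformly regular.

\section{Proof of the Result for Nonsmooth Bodies (Theorem~\ref{thm:rigid})}
We show that regularity makes the normal cones polyhedral and the singular part of the boundary
flat. We then recover a polytope from these two properties.

\subsection{Test Problems}
The penalty term only shifts $y$ by $\gamma(Ax(y,z)-b)$ in the optimality condition for $x(y,z)$.
So the set of points $x(y,z)$, as $y$ varies, does not depend on $\gamma$, and we take $\gamma=0$
until Section~\ref{sec:ex}. For linear $f$ we also rescale to $p=1$. The normalization $\|a\|=1$
matters only when constants are compared across problems.

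Let $\bar x\in\partial\X$, $v\in\N(\bar x)$ and $a\notin\N(\bar x)\cup-\N(\bar x)$. The \emph{test
problem} $(\bar x,v,a)$ is
\[
\mbox{minimize}\ \ -\ip vx\qquad\mbox{subject to}\ \ \ip a{x-\bar x}=0,\ \ x\in\X .
\]
Its hyperplane does not support $\X$, so the Slater condition holds. We have
\[
x(y,z)=\Proj(z+v-ya),\qquad x(\bar x)=\bar x,\qquad \|z-x(z)\|\le2\|z-\bar x\|.
\]
For small $r$, let $\hat x(r,z)$ be the projection of $z+v$ onto
$\X_r=\{x\in\X\mid\ip a{x-\bar x}=r\}$, and put
\[
V(r,z)=\tfrac12\dist^2(z+v,\X_r),\qquad
\Y(z)=\{y\mid z+v-ya-x(z)\in\N(x(z))\}.
\]
By convex duality, $V(\cdot,z)$ is convex, the multiplier set $\Y(z)=-\partial_rV(0,z)$ is a
nonempty compact interval, and $\hat x(r,z)=x(y,z)$ for some $y$. Thus the error bound for the
test problem gives $\delta'>0$ such that
\begin{equation}\label{pert}
\|\hat x(r,z)-\hat x(0,z)\|\le\sigma|r|\qquad\text{for }|r|\le\delta',\
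z\in Z:=\{z\in\X\mid\|z-\bar x\|\le\delta'\}.
\end{equation}
This perturbation form of the bound is taken from~\cite{ZPL}.

\subsection{Polyhedrality of the Normal Cones}
The following fact goes back to Klee~\cite{Klee}. Appendix~\ref{app} contains a proof.

\begin{lem}\label{lem:klee}
A compact convex set $B$ is a polytope if $\cone(B-v)$ is closed for every $v\in B$.
\end{lem}

\begin{lem}\label{lem:polyh}
If $\X$ is regular, then all its normal cones are polyhedral.
\end{lem}
\begin{proof}
Translate a given boundary point to $\bar x=0$ and write $\N=\N(0)$. Fix $d\in-\inte\X$. Then
$B=\{v\in\N\mid\ip vd=1\}$ is a compact base of $\N$. Let $v\in B$, and let $a\neq0$ belong to the
closure of $\cone(B-v)$. By Lemma~\ref{lem:klee}, it suffices to show that $v+ta\in\N$ for some
$t>0$.

Suppose not. Since $\ip ad=0$, neither $a$ nor $-a$ lies in $\N$, so $(0,v,a)$ is a test problem.
Its multiplier set $\Y(0)=\{y\mid v-ya\in\N\}$ has minimum $0$. Hence the right derivative of
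$V(\cdot,0)$ at $0$ vanishes. By~\eqref{pert}, $\hat x(r,0)/r$ converges to some $w$ along a
sequence $r\downarrow0$. Clearly $w\in\N^\circ$ and $\ip aw=1$. From
\[
V(r,0)-V(0,0)=-\ip v{\hat x(r,0)}+\tfrac12\|\hat x(r,0)\|^2
\]
we get $\ip vw=0$. So $\ip{v'-v}{w}\le0$ for all $v'\in B$, which gives $\ip aw\le0$. This is a
contradiction.
\end{proof}

\subsection{Flatness of the Singular Set}
\begin{lem}[Continuity of Multipliers]\label{lem:mult}
If a test problem satisfies~\eqref{pert}, then $z\mapsto|\Y(z)|$ is $2\sigma$-Lipschitz on $Z$.
\end{lem}
\begin{proof}
We have $\nabla_zV(r,z)=z+v-\hat x(r,z)$. For $0<r\le\delta'$, the function
\[
z\mapsto\frac{V(r,z)+V(-r,z)-2V(0,z)}{r}
\]
therefore has gradient of norm at most $2\sigma$ on the convex set $Z$. As $r\downarrow0$, it
converges pointwise to $|\partial_rV(0,z)|=|\Y(z)|$.
\end{proof}

\begin{defi}\label{def:flat}
The body $\X$ \emph{has flat singularities} if the following holds for every
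$\bar x\in\partial\X$, every face $\Phi$ of $\N(\bar x)$ with $\dim\Phi\ge2$ (including
$\Phi=\N(\bar x)$), and every $z_1\in\X$. There are $z=\bar x+t(z_1-\bar x)$ with $0<t\le1$ and a
point $x$ such that
\begin{equation}\label{flat}
x\in\X\cap(\bar x+\Phi^\perp),\qquad z-x\in\N(x)+\spn\Phi .
\end{equation}
\end{defi}

Note that~\eqref{flat} forces $x$ to be the projection of $z$ onto $\X\cap(\bar x+\Phi^\perp)$. To
verify its first condition we use the implication
\begin{equation}\label{ri}
x\in\X,\quad v\in\ri\Phi,\quad \ip v{x-\bar x}=0\quad\Longrightarrow\quad x-\bar x\in\Phi^\perp .
\end{equation}
It holds because $\ip{\cdot}{x-\bar x}$ is nonpositive on $\Phi$ and vanishes at a relative
interior point.

\begin{lem}\label{lem:flat}
If $\X$ is regular, then it has flat singularities.
\end{lem}
\begin{proof}
Let $\bar x=0$, and fix $\Phi$ and $v\in\ri\Phi$. Choose a two-dimensional subspace of $\spn\Phi$
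containing $v$. It meets $\N(0)$ in a cone generated by two independent vectors $v_1,v_2$, which
we scale so that $v=v_1+v_2$. For $|\theta|<1$ put
\[
a_\theta=v_1-v_2+\theta v=(1+\theta)v_1-(1-\theta)v_2 .
\]
Neither $a_\theta$ nor $-a_\theta$ lies in $\N(0)$. Let $x_\theta(z)$ and $\Y_\theta(z)$ denote
$x(z)$ and $\Y(z)$ for the test problem $(0,v,a_\theta)$, and let
$m_\theta(z)=\ip v{x_\theta(z)}\le0$.

Fix $z\in\X$ and drop it from the notation. Let $\theta<\theta'$, $y\in\Y_\theta$ and
$y'\in\Y_{\theta'}$. Monotonicity of the normal cone map, together with
$\ip{a_\theta}{x_\theta}=\ip{a_{\theta'}}{x_{\theta'}}=0$, gives
\[
0\ge\ip{ya_\theta-y'a_{\theta'}}{x_\theta-x_{\theta'}}
=(\theta'-\theta)(y\,m_{\theta'}-y'm_\theta).
\]
If $m_\theta$ and $m_{\theta'}$ are both negative, this says $y/m_\theta\le y'/m_{\theta'}$. Hence
the intervals $\Y_\theta/m_\theta$ with $m_\theta<0$ have disjoint interiors, and the set
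\[
\Theta(z)=\{\theta\mid m_\theta(z)<0,\ |\Y_\theta(z)|>0\}
\]
is countable.

Let $S$ be a countable dense subset of $\X$, and choose $\theta\in(-1,1)$ outside
$\bigcup_{z\in S}\Theta(z)$. The interval $\Y_\theta(0)=\{y\mid v-ya_\theta\in\N(0)\}$ has
positive length. By Lemma~\ref{lem:mult}, so does $\Y_\theta(z)$ for all $z\in\X$ near $0$. Thus
$m_\theta(z)=0$ for all $z\in S$ near $0$, and by continuity for all $z\in\X$ near $0$. For these
$z$, \eqref{ri} gives $x_\theta(z)\in\Phi^\perp$. Since $v,a_\theta\in\spn\Phi$ and
$\Y_\theta(z)\neq\emptyset$, the point $x=x_\theta(z)$ satisfies~\eqref{flat}.
\end{proof}

\subsection{From Flat Singularities to Polytopes}
\begin{lem}\label{lem:graph}
Suppose $\X$ has a singular point, polyhedral normal cones and flat singularities. Then:
\begin{enumerate}
\item Every singular extreme point is a vertex, and at least one exists.
\item If $\bar x$ is a vertex and $e$ generates an extreme ray of $\N(\bar x)^\circ$, then
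$\X\cap(\bar x+\R_+e)$ is an edge that ends at another vertex.
\item If there are finitely many vertices, then $\X$ is a polytope.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Part 1.} Let $\bar x=0$ be a singular extreme point, put $W=\spn\N(0)$, and suppose
$W^\perp\ne\{0\}$. As $0$ is extreme, it is not interior to $\X\cap W^\perp$ relative to
$W^\perp$. So some nonzero $w\in W^\perp$ satisfies $\ip wx\le0$ on $\X\cap W^\perp$. On the other
hand, $0$ is interior to the orthogonal projection of $\X$ onto $W^\perp$, because
$\N(0)\cap W^\perp=\{0\}$. Choose $z_1\in\X$ whose projection onto $W^\perp$ is a positive
multiple of $w$, and apply Definition~\ref{def:flat} with $\Phi=\N(0)$. The projection of $z=tz_1$
onto $\X\cap W^\perp$ is $0$. Hence $x=0$, and~\eqref{flat} gives $z\in W$, a contradiction.

For existence, write a singular point as a convex combination of extreme points with positive
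weights. Its normal cone is contained in theirs, so they are singular.

\emph{Part 2.} Again let $\bar x=0$. The set $\Phi=\N(0)\cap e^\perp$ is a facet of the polyhedral
cone $\N(0)$, so $\dim\Phi=n-1\ge2$ and $\Phi^\perp=\R e$. Since $e\notin\N(0)$, some $z_1\in\X$
has $\ip e{z_1}>0$. The function $\ip e\cdot$ is nonpositive on $\N(0)+\spn\Phi$, so the point $x$
in~\eqref{flat} is not $0$. It is a multiple of $e$, and a positive one because $\N(0)^\circ$ is
pointed.

Thus $\X\cap\R_+e$ is a nontrivial segment. It is a face of $\X$, being the intersection of $\X$
with a face of $\N(0)^\circ\supset\X$. All its normal cones contain $\Phi$. So it is an edge, and
its other endpoint is a singular extreme point, hence a vertex.

\emph{Part 3.} Let $Q\subset\X$ be the convex hull of the vertices. By Part~2, $Q$ and $\X$ have
the same tangent cone at each vertex. A polytope is the intersection of its translated tangent
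cones at its vertices. Each of these contains $\X$, so $\X=Q$.
\end{proof}

\begin{lem}[Crossing an Edge]\label{lem:edge}
Let $\bar x$ lie in the relative interior of an edge with unit direction $e$. Let $(\bar x,v,a)$ be
a test problem with $v\in\ri\N(\bar x)$ and $\ip ae\ne0$. Then any error bound constant for it
satisfies $\sigma\ge1/|\ip ae|$.
\end{lem}
\begin{proof}
The normal cone is constant on the relative interior of the edge and spans $e^\perp$. So for small
$y$ it contains $v-y(a-\ip aee)$. Therefore $x(y,\bar x)=\bar x-y\ip aee$, and the residual of this
point is $-y\ip ae^2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rigid}:}
Statement 1 implies 2 and 3 by Proposition~\ref{prop:poly}. Statement 3 implies 1 by
Lemmas~\ref{lem:polyh}, \ref{lem:flat} and~\ref{lem:graph}. It remains to show that a stably
regular $\X$ has finitely many vertices.

Suppose there are infinitely many. Their tangent cones are distinct and, by
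Lemma~\ref{lem:graph}, are generated by edge directions. So there are edges with pairwise
nonparallel unit directions $e_k$. Pick $x_k$ in the relative interior of the $k$th edge. Passing
to a subsequence, let $x_k\to x_\infty$ and $e_k\to e$, with $e_k\ne\pm e$.

The unit sphere of $e^\perp$ is connected because $n\ge3$. It is therefore not covered by its two
disjoint, closed and antipodal subsets cut out by $\N(x_\infty)$ and $-\N(x_\infty)$. The uncovered
part is open, and each equation $\ip a{e_k}=0$ defines a null subset of the sphere. Hence there is
a unit vector $a\perp e$ with $\pm a\notin\N(x_\infty)$ and $\ip a{e_k}\ne0$ for all $k$.

The hyperplane $x_\infty+a^\perp$ meets $\inte\X$, so the hyperplanes $x_k+a^\perp$ have a common
Slater margin for large $k$. Choose unit vectors $v_k\in\ri\N(x_k)$. By Lemma~\ref{lem:edge}, the
test problems $(x_k,v_k,a)$ require $\sigma\ge1/|\ip a{e_k}|\to\infty$. This contradicts stable
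regularity. \qed

\section{Proof of the Uniform Error Bound (Theorem~\ref{thm:unif})}
\subsection{Sufficiency}
Assume that $\X$ is smooth and satisfies~\eqref{angle}. Fix $y$ and $z\in\X$, and put
\[
x=x(z),\quad x'=x(y,z),\quad u=x'-x,\quad R=\frac{2D}{\rho},\quad
s=\dist(u,\ker A)\le\frac{\|Ax'-b\|}{\sigma^+_{\min}(A)} .
\]
Let $M=(p+L_f+2\kappa G/\rho)/(p-L_f)$. Since $G\ge pD\ge p\rho$, we have $M\ge\max\{1,\kappa\}$.
We must show $\|u\|\le(1+R)Ms$. If $s\ge\rho/2$, this follows from $\|u\|\le D\le Rs$. So let
$s<\rho/2$ and $u\ne0$. Then each of $x+\ker A$ and $x'+\ker A$ contains the center of a ball of
radius $\rho/2$ inside $\X$.

Let $F=\nabla f+p(\,\cdot-z)$, so that $\|F\|\le G$ on $\X$. With $\nu=\nu(x)$ and $\nu'=\nu(x')$,
the optimality conditions read
\[
F(x)+\lambda\nu+\xi=0,\qquad F(x')+\lambda'\nu'+\xi'=0,
\]
where $\lambda,\lambda'\ge0$ and $\xi,\xi'\perp\ker A$. At an interior point the multiplier is
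zero, and terms with a zero multiplier are omitted below.

Let $\Pi$ be the orthogonal projection onto $\ker A$. If $x\in\partial\X$ and $x^\circ$ is the
center of the ball in $x+\ker A$, then $\ip\nu{x-x^\circ}\ge\rho/2$. Hence $\|\Pi\nu\|\ge1/R$, and
applying $\Pi$ to the optimality condition gives $\lambda\le GR$. The same bounds hold at $x'$.
The rest of the argument is symmetric in $x$ and $x'$, so assume $\lambda\le\lambda'$. Put
\[
w=F(x')-F(x)+\lambda(\nu'-\nu),\qquad\text{so that}\qquad
w+(\lambda'-\lambda)\nu'+(\xi'-\xi)=0 .
\]
Applying $\Pi$ gives $\lambda'-\lambda\le R\|w\|$, and so $\|\xi'-\xi\|\le(1+R)\|w\|$. Taking the
inner product with $u$ and using $(\lambda'-\lambda)\ip{\nu'}u\ge0$, we obtain
\begin{equation}\label{up}
\ip wu\le(1+R)\|w\|\,s .
\end{equation}
On the other hand, $\ip wu\ge(p-L_f)\|u\|^2+\lambda\ip{\nu'-\nu}u$, where both terms are
nonnegative. In particular $w\ne0$. By~\eqref{angle} and $\lambda/D\le2G/\rho$,
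\begin{equation}\label{low}
\|w\|\|u\|\le\Big(p+L_f+\frac{2\kappa G}{\rho}\Big)\|u\|^2+\kappa\lambda\ip{\nu'-\nu}u\le M\ip wu .
\end{equation}
Inequalities~\eqref{up} and~\eqref{low} give $\|u\|\le(1+R)Ms$. This proves~\eqref{sigma}, and
with it uniform regularity.

\subsection{Necessity}
Let $\X$ be uniformly regular, and fix a ball in $\X$ with center $x^\circ$ and radius $\rho$.
One pair $(\sigma,\delta)$ then serves all test problems with $\|v\|=\|a\|=1$ whose hyperplane
contains $x^\circ$.

Suppose $\X$ is not smooth. Then it is a polytope by Theorem~\ref{thm:rigid}. Take $\bar x$ in the
relative interior of an edge with unit direction $e$. Since $n\ge3$ and $e$ is not parallel to
$\bar x-x^\circ$, there are unit vectors $a\perp\bar x-x^\circ$ for which $\ip ae$ is nonzero and
arbitrarily small. This contradicts Lemma~\ref{lem:edge}. So $\X$ is smooth.

Now take distinct $x,x'\in\partial\X$ with normals $\nu,\nu'$, and put $u=x'-x$ and
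$w=u+\nu'-\nu$. Condition~\eqref{angle} is trivial when $\|u\|$ is bounded away from zero. By
uniform continuity of the normal, we may therefore assume
$\|w\|\le\min\{\delta,\,1/4,\,\rho/2,\,\rho/(2D)\}$. Convexity gives
\begin{equation}\label{conv}
0\le\ip{\nu'}u\le\ip{\nu'-\nu}u\le\ip wu .
\end{equation}
It follows that $\|u\|\le\|w\|$ and $\|\nu'-\nu\|\le\|w\|$. Hence
\[
|\ip{\nu'}w|\le\|\nu'-\nu\|\|u\|+\tfrac12\|\nu'-\nu\|^2\le\tfrac12\|w\|,
\qquad \ip{\nu'}{x-x^\circ}\ge\rho-\|u\|\ge\rho/2 .
\]
Choose $t$ so that $a_0=w+t\nu'$ is orthogonal to $x-x^\circ$. Then
$|t|\le2D\|w\|/\rho\le1$ and $\|a_0\|\ge\|w\|/2$, and~\eqref{conv} gives
$|\ip{a_0}u|\le2\ip wu$.

The hyperplane of the test problem $(x,\nu,a_0/\|a_0\|)$ contains $x^\circ$. Since
$x+\nu+a_0=x'+(1+t)\nu'$, we have $x(y,z)=x'$ and $x(z)=x$ for $z=x$ and $y=-\|a_0\|$. The
residual has absolute value at most $\|u\|\le\delta$, so the error bound gives
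\[
\|u\|\le\sigma\frac{|\ip{a_0}u|}{\|a_0\|}\le4\sigma\frac{\ip wu}{\|w\|}.
\]
Thus $\|\nu'-\nu\|\|u\|\le4\sigma(\|u\|^2+\ip{\nu'-\nu}u)$, which yields~\eqref{angle}. \qed

\section{Proof of the Dichotomy (Theorem~\ref{thm:dich})}
\subsection{Technical Lemmas}
Under Assumption~\ref{ass:h}, the active gradients are nonzero and generate the normal cone:
\begin{equation}\label{cone}
\N(x)=\cone\{\nabla h_i(x)\mid h_i(x)=0\}.
\end{equation}

\begin{lem}\label{lem:lip}
If Assumption~\ref{ass:h} holds and $\X$ is smooth, then $\nu$ is Lipschitz.
\end{lem}
\begin{proof}
The compact sets $Z_i=\{x\in\X\mid h_i(x)=0\}$ cover $\partial\X$. On each of them
$\nu=\nabla h_i/\|\nabla h_i\|$ is Lipschitz, with a common constant $L_0$. The boundary of a
convex body is bi-Lipschitz equivalent to a sphere. So any $x,x'\in\partial\X$ are joined by a
path in $\partial\X$ of length at most $C\|x-x'\|$, with $C$ depending only on $\X$.

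We split the path as in the decomposition argument of~\cite{ZPL}. At any time before the end, some
$Z_i$ contains both the current point and a later point, because the $Z_i$ are closed and finite
in number. Jump to the last time at which the path lies in that $Z_i$. No index is used twice, so
at most $\ell$ jumps reach $x'$. Summing over the jumps gives
$\|\nu(x)-\nu(x')\|\le L_0C\|x-x'\|$.
\end{proof}

Where $\Proj$ is twice continuously differentiable, let $J$ be its Jacobian and let $\partial_uJ$
be the derivative of $J$ in the direction $u$. Since $\Proj$ is the gradient of
$\frac12\|q\|^2-\frac12\dist^2(q,\X)$, the matrix $J$ is symmetric, and
$\ip{(\partial_uJ)u'}{u''}$ is symmetric in all three arguments.

\begin{lem}\label{lem:affine}
If $\Proj$ is $C^2$ and $J^2=J$ on a connected open set, then $\Proj$ is affine there.
\end{lem}
\begin{proof}
Differentiation gives $(\partial_uJ)J+J(\partial_uJ)=\partial_uJ$. Hence
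$\ip{(\partial_uJ)u'}{u''}=0$ if $u',u''$ both lie in the range of $J$ or both lie in its kernel.
Among three vectors taken from these two complementary spaces, two come from the same space. By
symmetry the trilinear form vanishes, so $J$ is constant.
\end{proof}

\begin{lem}[Curved Singularities]\label{lem:curved}
Suppose $\Proj$ is $C^2$ near a point $\bar q\notin\X$, the point $\bar x=\Proj(\bar q)$ is
singular, and $J(\bar q)^2\ne J(\bar q)$. Then the conclusion of Part~2 of
Theorem~\ref{thm:dich} holds.
\end{lem}
\begin{proof}
Let $v=\bar q-\bar x$. The projection is constant along normal rays, so $J(q)(q-\Proj(q))=0$ near
$\bar q$. Differentiating this identity and using symmetry, we find
\[
\partial_vJ(\bar q)=-J(\bar q)\big(I-J(\bar q)\big)\ne0 .
\]
Choose a plane through $0$ and $v$ that meets $\N(\bar x)$ in a two-dimensional cone. Label the
generators $v_1,v_2$ of this cone so that $v$ has a positive coefficient on $v_1$. The vectors
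$v_1-v_2$ and $v_1-2v_2$ span the plane, so one of them, say $a$, has
$\partial_aJ(\bar q)\ne0$. Then $(\bar x,v,a)$ is a test problem, and $v-ya\in\N(\bar x)$ for
small $y\ge0$.

Put $y^{(0)}=0$ and fix a small $y^{(1)}>0$ such that the matrices $J_j=J(\bar q-y^{(j)}a)$,
$j=0,1$, differ. Both points $\bar q-y^{(j)}a$ project to $\bar x$. Since $\X$ has interior, there
is $d\in\X-\bar x$ with $J_0d\ne J_1d$. For $z=\bar x+td$ and $t\downarrow0$,
\[
x(y^{(j)},z)=\Proj(\bar q-y^{(j)}a+td)=\bar x+tJ_jd+\mathcal{O}(t^2),\qquad j=0,1 .
\]
The same expansion of $\Proj$ holds for $t<0$, so both $\pm J_jd$ are tangent to $\X$ at $\bar x$.
Thus $J_jd$ is orthogonal to $\spn\N(\bar x)$, which contains $a$. Consequently both points have
residual $\mathcal{O}(t^2)$, while their distance from each other is at least a constant times
$t$. At least one of them is at distance at least a constant times $t$ from $x(z)$. Its residual is
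nonzero, since a zero residual implies $x(y,z)=x(z)$. This gives~\eqref{half}.
\end{proof}

\subsection{Completion of the Proof}
\noindent\textbf{Proof of Theorem~\ref{thm:dich}:}
Part 1 follows from Theorem~\ref{thm:rigid}, Proposition~\ref{prop:poly}, Lemma~\ref{lem:lip} and
Theorem~\ref{thm:unif}.

For Part 2, the map $\Proj$ and the set $\Omega=\{q\mid\Proj(q)\text{ is singular}\}$ are
semialgebraic. By $C^2$ cell decomposition~\cite[Chapter~7]{vdD}, there are finitely many connected
open cells with dense union in $\R^n$ such that $\Proj$ is $C^2$ on each cell, and each cell is
contained in $\Omega$ or disjoint from it. A cell inside $\Omega$ misses $\inte\X$, and hence
misses $\X$. If $J^2\ne J$ at some point of such a cell, Lemma~\ref{lem:curved} finishes the proof.

Otherwise $\Proj$ is affine on every cell inside $\Omega$, by Lemma~\ref{lem:affine}. We claim
that $\X$ then has flat singularities. Let $\bar x$, $\Phi$ and $z_1$ be as in
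Definition~\ref{def:flat}. Since $\dim\Phi\ge2$, we can choose $v\in\ri\Phi$ that is not parallel to
any active gradient at $\bar x$. A whole neighborhood of $\bar x+v$ lies in $\Omega$. Indeed,
suppose $q_k\to\bar x+v$ with $q_k\notin\Omega$. By~\eqref{cone}, $q_k-\Proj(q_k)$ is parallel to
an active gradient at $\Proj(q_k)$ for large $k$, and passing to the limit contradicts the choice
of $v$.

So near $\bar x+v$, the map $\Proj$ agrees at each point with one of finitely many affine maps.
With $d=z_1-\bar x$, continuity then gives a vector $w$ and a sequence $t_k\downarrow0$ such that
\[
\Proj(\bar x+v+t_kd)=\bar x+t_kw .
\]
We have $\ip vw\le0$ because $v\in\N(\bar x)$. The projection inequality, tested at $\bar x$, reads
$\ip{v+t_k(d-w)}{w}\ge0$, so $\ip vw\ge0$ as well. By~\eqref{ri}, $w\in\Phi^\perp$. Hence
$z=\bar x+t_kd$ and $x=\bar x+t_kw$ satisfy~\eqref{flat}, which proves the claim.

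The normal cones are polyhedral by~\eqref{cone}, and the semialgebraic body $\X$ has finitely many
vertices. As $\X$ is not smooth, Lemma~\ref{lem:graph} makes it a polytope, contrary to the
hypothesis. \qed

\section{Two Examples}\label{sec:ex}
\subsection{A Nonconvergent Orbit of the Smoothed Proximal ALM}
The theorems above concern the error bound, and we do not claim that~\eqref{alg} fails on every set
that is not regular. It does fail on some. Write $x=(u,w,\tau)\in\C\times\C\times\R\cong\R^5$, fix
$p\ge13$, put $\eta=1/p$, and consider
\begin{equation}\label{inst}
\begin{gathered}
f(x)=\tau-(2+\eta)|u|^2,\qquad Ax=w,\qquad b=0,\\
\X=\big\{x\ \big|\ 2|u|^2+|\mathrm{Re}(w-u^2)|+|\mathrm{Im}(w-u^2)|\le\tau\le1\big\}.
\end{gathered}
\end{equation}
The set $\X$ is given by four convex quadratic inequalities and one linear inequality. The point
$(0,0,1/2)$ is a Slater point, and $p\ge3L_f$ with $L_f=4+2\eta$. So the problem satisfies the
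basic assumptions of~\cite{ZPL}. It is modeled on the examples of Arutyunov~\cite{Aru} and
Anitescu~\cite{Ani}, in which no single multiplier satisfies the second-order condition at a
minimizer. Rotating instances are used against a different augmented Lagrangian method
in~\cite{LDHC}.

\begin{prop}\label{prop:orbit}
Fix any $\gamma\ge0$, $c>0$ and $\alpha>0$. For every sufficiently small $\beta>0$,
iteration~\eqref{alg} on problem~\eqref{inst} has an orbit along which $\|Ax^t-b\|$ is a positive
constant. In particular, CRCQ cannot be deleted from~\cite[Theorem~1]{ZPL}.
\end{prop}
\begin{proof}
Let $\lambda=e^{i\omega}$ with $\lambda^2\neq1$, let $0<\varrho<1/2$, and put
$H(\lambda)=\beta\lambda/(\lambda-1+\beta)$. For integers $t$, define
\[
u^t=\sqrt\varrho\,\lambda^t,\quad w^t=(u^t)^2,\quad x^t=(u^t,w^t,2\varrho),\quad
y^t=\frac{\alpha w^t}{\lambda^2-1},\quad z^t=\big(H(\lambda)u^t,H(\lambda^2)w^t,2\varrho\big).
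\]
These sequences obey the updates of $y$ and $z$. Moreover $x^t\in\X$, and
$z^t=\sum_{k\ge0}\beta(1-\beta)^kx^{t-k}\in\X$. The update of $x$ holds if and only if
\[
g:=\nabla_xK(x^t,z^t;y^{t+1})+(x^{t+1}-x^t)/c\in-\N(x^{t+1}).
\]
The components of $g$ are $g_\tau=1$, $g_w=\Psi w^t$ and
$g_u=\big[-4-2\eta+p(1-H(\lambda))+(\lambda-1)/c\big]u^t$, where
\[
\Psi=\frac{\alpha\lambda^2}{\lambda^2-1}+\gamma+p(1-H(\lambda^2))+\frac{\lambda^2-1}{c}.
\]
For $|\zeta|\le1$, the convex function $2|u|^2-\mathrm{Re}(\bar\zeta(w-u^2))-\tau$ is nonpositive
on $\X$ and vanishes at $x^{t+1}$. Its gradient $(4u+2\zeta\bar u,-\zeta,-1)$ at that point
therefore lies in $\N(x^{t+1})$. Taking $\zeta=\Psi w^t$, we see that it suffices to have
$\varrho|\Psi|\le1$ and
\begin{equation}\label{wave}
p(1-H(\lambda))-2\eta+(4+1/c)(\lambda-1)+2\varrho\Psi/\lambda=0 .
\end{equation}

Substitute $\omega=\beta s$ and $\varrho=\beta R$ with $s>0$. Then $H(\lambda)$ and $\varrho\Psi$
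extend smoothly to $\beta=0$, with values $1/(1+is)$ and $\alpha R/(2is)$. At $\beta=0$, the real
and imaginary parts of~\eqref{wave} read
\[
\frac{ps^2}{1+s^2}-2\eta=0,\qquad \frac{ps}{1+s^2}-\frac{\alpha R}{s}=0 .
\]
They are solved by $s^2=2\eta/(p-2\eta)$ and $R=2\eta/\alpha$. At this solution the Jacobian in
$(s,R)$ is triangular and nonsingular, and $|\varrho\Psi|^2=\eta(p-2\eta)/2<1/2$. The implicit
function theorem gives a solution with $\varrho|\Psi|<1$ for all small $\beta>0$. Along the
corresponding orbit, $\|Ax^t-b\|=\varrho=(2\eta/\alpha+o(1))\beta>0$ for every $t$.
\end{proof}

\subsection{A Regular Body with Infinitely Many Vertices}
The finiteness condition in statement 3 of Theorem~\ref{thm:rigid} cannot be removed. In
$\C\times\R\cong\R^3$, let
\[
Q_k=\big\{(3^{-k}e^{i\pi(2j+k)/4},\,9^{-k})\ \big|\ j=0,1,2,3\big\},\qquad
\X=\conv\Big(\{0\}\cup\bigcup_{k\ge0}Q_k\Big).
\]
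We call the factor $\C$ horizontal.

\begin{prop}
This body has infinitely many vertices and is regular.
\end{prop}
\begin{proof}
The generating points lie on a paraboloid, so all of them are extreme. Consider a segment joining a
generating point above the height $9^{-k}$ to one below it. It crosses that height at a distance at
most $\frac23\,3^{-k}$ from the axis, which is less than the inradius $3^{-k}/\sqrt2$ of the square
$\conv Q_k$. Hence $\X$ is the union of $\{0\}$ and the polytopes $\conv(Q_k\cup Q_{k+1})$. It is
locally polyhedral away from $0$, and all points of the $Q_k$ are vertices.

Each edge is a side of a square or joins two consecutive squares. Up to rotation and scaling, the
horizontal projections of the edges form a finite family of segments, none of which lies on a line
through $0$. So the angle between such a segment and the radial direction at any of its points is
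bounded below.

Fix a plane $\ip ax=b$ that meets $\inte\X$, with $\|a\|=1$. For any $q\in\R^3$ and $r$ in a fixed
small interval around $0$, let $\hat x(r)$ be the projection of $q$ onto $\X\cap\{\ip ax=b+r\}$. We
show that $\|\hat x(r)-\hat x(0)\|\le3C|r|$ with $C$ independent of $q$, which gives regularity.

The path $\hat x$ is continuous, and it is locally piecewise affine where $\hat x\ne0$. On a piece
in the relative interior of a face with direction space $E$, its speed is $1/\|\Proj_Ea\|$. For
faces of dimension two or three, the Slater margin bounds this speed. On an edge with unit
direction $e$, the speed is $1/|\ip ae|$, where $\ip ae\ne0$. If $b\ne0$, only finitely many edges
are met and we are done.

Let $b=0$. Then the horizontal part of $a$ is nonzero. We claim that, for some $C$, the speed is at
most $C$ whenever $\|\hat x(r)\|>C|r|$. If not, there are points $x_k$ on edges with unit
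directions $e_k$ such that $\ip a{x_k}/\|x_k\|\to0$ and $0\ne\ip a{e_k}\to0$. No edge occurs
infinitely often, so $x_k\to0$. All limit points of $x_k/\|x_k\|$ and of $e_k$ are then horizontal
and orthogonal to $a$, hence parallel. This contradicts the lower bound on the angle.

Finally, consider the path between the parameters $0$ and $r$, and the closed ball of radius $C|r|$
about the origin. Outside this ball the speed is at most $C$. The first and last points of the path
in the ball, if there are any, are at most $2C|r|$ apart. Hence
$\|\hat x(r)-\hat x(0)\|\le3C|r|$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:klee}}\label{app}
We use induction on $\dim B$, the case $\dim B=0$ being trivial. Let $v\in B$ and $C=\cone(B-v)$.
Given $u\in C$, choose $t>0$ with $v+2tu\in B$. Then
\[
\cone(C-u)=C+\R u=\cone(B-v-tu),
\]
which is closed. This closedness property passes to affine sections of $C$. Write the closed cone
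$C$ as the orthogonal sum of its lineality space and a pointed cone. If the latter is nonzero, a
compact base of it is an affine section of $C$ of dimension less than $\dim B$, and so is a
polytope. Thus $C$ is finitely generated.

Each generator is a feasible direction of $B$ at $v$, so $B$ coincides with $v+C$ near $v$. In
particular, some neighborhood of $v$ contains no extreme point of $B$ other than possibly $v$. By
compactness, $B$ has finitely many extreme points. \qed

\end{document}
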